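# Minimax rates for random design regression with long memory in the volatility of the errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of an $s$-Hölder regression function when the errors follow a LARCH or a linear stochastic volatility model with regular innovations. The predictors are i.i.d., or Gaussian with long memory. First, if the LARCH volatility can cross zero and its coefficients are smooth in the lag, the integrated squared error can be made $O_P(n^{-2s/(s+1)})$ without knowing the error law. For $s=2$ this is $n^{-4/3}$, against $n^{-4/5}$ for kernel smoothing. Second, for symmetric unimodal innovations, the rate $(\log n/n)^{2s/(s+1)}$ is attained without smoothness of the coefficients, and also under linear Gaussian stochastic volatility. Finally, we prove lower bounds. For every memory parameter we construct a LARCH process with bounded innovations for which the first rate is minimax. For $s\ge1$ the second rate becomes minimax when its coefficients are known only up to a relative error that vanishes at large lags. The second rate is also minimax for the stochastic volatility model with power-law weights.

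## 1 Introduction

We observe
$$Y_i=m(X_i)+\varepsilon_i,\qquad i=1,\ldots,n,$$
with predictors independent of the errors, and we wish to recover $m$. Kulik and Lorek [13] gave conditions under which the Nadaraya–Watson estimator keeps its usual $\sqrt{nh}$ rate despite long range dependence (LRD). Their examples include errors $\varepsilon_i=Z_iR_i$, where $R_i$ is a stochastic volatility or a LARCH volatility [15, 9]. Such errors are martingale differences, so with i.i.d. predictors the conditions hold for every memory parameter. For twice differentiable $m$ the resulting squared error has order $n^{-4/5}$. We ask how far this can be improved.

A LARCH volatility is linear in the past errors and may change sign. One then expects $|R_i|\le\delta$ for a proportion of order $\delta$ of the observations. If these could be identified, a bounded number of them in each window of width $h$ would suffice. The relations $nh\delta\approx1$ and $\delta=h^s$ suggest the squared error $n^{-2s/(s+1)}$. The obstacle is that computing $R_i$ requires $m$ at all earlier design points, unknown nonsummable weights, and the unobserved infinite past. In particular, the problem cannot be localized in $x$. We show that the rate is nevertheless attained when the weights are smooth in the lag.

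We then determine the cost of being unable to identify these observations. In the models covered by our bounds, $n$ is replaced by exactly $n/\log n$. This happens for a latent Gaussian volatility. It also happens for LARCH errors, which have no latent component: under LRD, a small uncertainty about weights at lags larger than $n$ acts as latent white noise in the volatility.

Earlier minimax results for random design with dependent errors [17, 14] give the classical rate or a slower one. For independent non-Gaussian errors see [19]. The rate $n^{-2s/(s+1)}$ is known for independent errors whose density jumps at a boundary [10], whereas our innovations have finite Fisher information. Location estimation under LARCH errors was studied in [2]. In parametric LARCH inference small volatilities are usually regularized away [1, 3, 6, 16]. Beran and Schützner [3, Remark 3] noticed that an asymptotic variance can vanish as the regularization is removed. Locating a mean by tight clusters of observations goes back to [4], and is developed for independent data with unknown variances in [5] and the work cited there. We borrow this idea, together with multiplicative weights for experts that may abstain [8]. As in [18], our lower bounds compare all hypotheses with one reference law.

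Section 2 states the results, Section 3 gives examples, and Section 4 contains the proofs.

## 2 Results

### 2.1 Assumptions and estimators

One of the following is assumed throughout.

- **(P1)** The $X_i$ are i.i.d. with all moments finite. Their density $f$ is bounded, and is bounded away from zero on $[0,1]$.
- **(P2)** $X_i=\sum_{k\ge0}a_k\zeta_{i-k}$ has the standard normal density $f$. Here the $\zeta_i$ are i.i.d. centered Gaussian, $a_0=1$, and $a_k=A_0k^{-(\alpha_X+1)/2}$ with $\alpha_X\in(0,1)$.

The errors are $\varepsilon_i=Z_iR_i$, and we always assume:

- **(Z)** The $Z_i$ are i.i.d. with mean 0, variance 1 and density $p$. The function $\sqrt p$ is absolutely continuous and $\int(1+z^2)((\sqrt p)')^2\,dz<\infty$.

Let $a>0$ and $\mathbf c=(c_k)_{k\ge1}\in\ell^2$ with $c_1\ne0$. There are two volatility models.

- **(EL)** $R_i=a+\sum_{k\ge1}c_k\varepsilon_{i-k}$ with $\|\mathbf c\|_2<1$. We take the stationary solution given by the orthogonal Volterra series [9].
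- **(ES)** $R_i=a+\sum_{k\ge1}c_k\eta_{i-k}$, where the $\eta_i$ are i.i.d. $N(0,1)$ and independent of $(Z_i)$.

Put $\mathcal H_i=\sigma(Z_j,\eta_j:j\le i)$ and $U_i=\mathrm E[R_i|\mathcal H_{i-2}]$. Under (EL), $R_i=U_i+c_1R_{i-1}Z_{i-1}$. For this model we formulate three conditions.

- **(V)** With positive probability, $U_0R_{-1}\ne0$ and $p(-U_0/(c_1R_{-1}))>0$.
- **(C)** The forward differences of order $j_0=\lceil10(s+1)\rceil$ satisfy $\nabla^{j_0}c_k=O(k^{-j_0})$.
- **(S)** $\mathrm P(|R_0|\le t)\le Ct$ for all $t>0$.

Condition (V) says that the volatility can cross zero.

Fix $s,L>0$ and let $\ell=\lceil s\rceil-1$. The class $\Sigma$ consists of functions on $\mathbb R$ with $|m^{(j)}|\le L$ for $j\le\ell$ and $|m^{(\ell)}(x)-m^{(\ell)}(y)|\le L|x-y|^{s-\ell}$. Write $\mathrm{ISE}=\int_0^1(\hat m-m)^2$. We say that an estimator *attains* $v_n$, and that $v_n$ is a *lower rate*, if respectively
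$$\lim_{B\to\infty}\limsup_n\sup_{m\in\Sigma}\mathrm P(\mathrm{ISE}>Bv_n)=0,\qquad \lim_{b\to0}\liminf_n\inf_{\hat m}\sup_{m\in\Sigma}\mathrm P(\mathrm{ISE}>bv_n)=1.$$
Randomized estimators are allowed. A lower rate that is attained is *minimax*. When a set of coefficient sequences is specified, the suprema run over it too. Put
$$r_n=n^{-2s/(s+1)},\qquad r_n^*=(\log n/n)^{2s/(s+1)}.$$
Polynomials have degree at most $\ell$ unless stated otherwise, and $|Q|$ is the largest absolute coefficient of $Q$.

**The estimator $\tilde m$.** Let $h=(\log n/n)^{1/(s+1)}$, $\delta=h^s$ and $\varrho\in(0,1]$. From the first $\lfloor n/2\rfloor$ observations compute a regressogram $\bar m$ on $[0,1]$. Its bins are fixed, and are so short that members of $\Sigma$ oscillate by at most $\varrho/4$ on each. For $n/2+2<i\le n$ put
$$S_i=1\{X_{i-1}\in[0,1],\ |Y_{i-1}-\bar m(X_{i-1})|\ge\varrho\}.$$
For $x\in[0,1]$ let $I=[x-h,x+h]\cap[0,1]$. Let $\hat Q$ maximize
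$$\mathcal N(Q)=\sum_iS_i\,1\{X_i\in I,\ |Y_i-\delta Q((X_i-x)/h)|\le\delta\}$$
over polynomials with integer coefficients and $|Q|\le(L+1)/\delta$. Set $\tilde m(x)=\delta\hat Q(0)$.

**The estimator $\hat m$.** Now let $M=n^{1/(s+1)}$, $h=1/M$ and $\delta=h^s$, so that $n\delta=M$.

*Candidate volatilities.* Let $\mathcal G$ consist of the sums $g_0+g_1$. Here $g_0$ belongs to a minimal $\delta$-net of $\Sigma$ for the norm $\sup_x|g(x)|(1+|x|)^{-2s}$, and $g_1$ is a polynomial of degree at most $\log n$ with coefficients in $n^{-2}\mathbb Z\cap[-1,1]$.

Consider the sequences on $\{1,\ldots,n\}$ that are bounded by $n$ and are polynomials of degree less than $j_0$ on each of at most $\sqrt M$ intervals. Let $\mathcal B$ be a minimal $n^{-3}$-net of them in the supremum norm. For $\theta=(g,b,v)\in\Theta=\mathcal G\times\mathcal B^2$ define
$$\hat R_i(\theta)=v_i+\sum_{k<i}b_k\,(Y_{i-k}-g(X_{i-k})).$$

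*Selection.* For $2\le K\le n$ and $i\ge2$ put
$$S_i(\theta)=1\{|\hat R_i(\theta)|\le K\delta,\ |Y_{i-1}-g(X_{i-1})|\ge1/K\},$$
$$H_i(\theta)=S_i(\theta)\,1\{X_i\in[0,1],\ |Y_i-g(X_i)|\le K\delta\}.$$
Start with $w_1(\theta)=1/|\Theta|$ and set
$$w_i(\theta)=w_{i-1}(\theta)\{1+H_i(\theta)-K^{-2}S_i(\theta)\},\qquad \bar w_i=1+\sum_\theta w_i(\theta),$$
$$\bar S_i=\frac{\sum_\theta w_{i-1}(\theta)S_i(\theta)}{\bar w_{i-1}},\qquad \bar H_i=\frac{\sum_\theta w_{i-1}(\theta)H_i(\theta)}{\bar w_{i-1}}.$$
Let $n_K$ be the first time that $\sum\bar S_i$ reaches $2K^2M$, or $n$ if this never happens. Call $K$ *accepted* if $\sum_{i\le n_K}\bar H_i\ge M$. Retain observation $i\le n_K$ with probability $\bar S_i$, using independent uniform variables.

*Fitting.* Let $q_0=(\ell+1)(\ell+6)$. For integers $1\le t\le M$ put $I_t=[x-th,x+th]\cap[0,1]$ and $\delta_t=t^{s+1}\delta$. A polynomial $P$ is a *$t$-fit* if at least $q_0$ retained observations satisfy $X_i\in I_t$ and $|Y_i-P(X_i)|\le\delta_t$. Let $\hat m_K(x)=P(x)$ for a measurably chosen fit with the least possible $t$. Finally, $\hat m=\hat m_K$ for the least accepted $K$. If there is no fit or no accepted $K$, the estimate is 0.

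### 2.2 Upper bounds

**Proposition 2.1.** *Assume (EL), (V) and (C). Then $\hat m$ attains $r_n$.*

**Proposition 2.2.** *Let $p$ be symmetric and unimodal. Assume either (ES), or (EL) and (V). For every sufficiently small $\varrho$, $\tilde m$ attains $r_n^*$. For fixed $a$ and $p$, this holds over any $\ell^2$-compact set of sequences satisfying (EL) and (V).*

**Remark 2.3.** The estimator $\hat m$ uses only $s$ and $L$. For $s>1$ both rates are faster than $n^{-1}$. The proofs give the same rates for the squared error at each $x\in[0,1]$. These are bounds in probability, and we do not claim them for the expected ISE. The construction of $\hat m$ is not computationally practical, while $\tilde m(x)$ is computable in polynomial time.

### 2.3 Lower bounds

**Proposition 2.4.** *Assume (EL) and (S). Then $r_n$ is a lower rate, even if the law of the errors and all $\varepsilon_j$, $j\le0$, are known.*

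**Proposition 2.5.** *Assume (ES) and $p(0)>0$, and let the spectral density of $(R_i)$ be bounded away from zero. Then $r_n^*$ is a lower rate, even if the law of the errors is known.*

Both rates occur for LARCH errors with $c_k\sim k^{-(\alpha+1)/2}$, which is the decay assumed in [13].

**Proposition 2.6.** *Let $\alpha\in(0,1)$ and $\beta=(\alpha+1)/2$. Suppose that $p$ is positive on a bounded interval $(-z,z)$ and vanishes outside it. Put*
$$c_k^0=\frac3{4z}1\{k=1\}+(k+N)^{-\beta}.$$
*For all sufficiently large $N$ the following hold in the LARCH model.*

*(i) The sequence $\mathbf c^0$ satisfies (EL), (V), (C) and (S). Hence the minimax rate is $r_n$.*

*(ii) Suppose also that $p$ is symmetric and unimodal and that $\alpha<2s/(s+1)$. For all sufficiently small $\tau>0$, the minimax rate over*
$$\mathcal C_\tau=\{\mathbf c:\ |c_k-c_k^0|\le\tau k^{-\beta-\tau}\ \text{for all }k\}$$
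*is $r_n^*$.*

**Remark 2.7.** The restriction on $\alpha$ in (ii) is void for $s\ge1$. For $s=2$ the two minimax rates are therefore $n^{-4/3}$ and $(\log n/n)^{4/3}$, for all $\alpha$ and $\alpha_X$.

## 3 Examples

**Example 3.1 (Gaussian LARCH).** If $p>0$ everywhere, (V) holds, because $\mathrm EU_0=a$ and $R_{-1}\ne0$ a.s. (see Section 4). Condition (C) holds for finitely supported weights, for $c_k=Ck^{-\beta}$ and for FARIMA weights. Thus $r_n$ is attained for the standard long memory Gaussian LARCH processes. We have not proved (S) for them, so for these processes the lower bound remains conditional.

**Example 3.2 (LARCH(1)).** By (3) below, (S) follows from $\mathrm E|U_0|^{-1}<\infty$. For LARCH(1), $U_0=a$. With Gaussian innovations the minimax rate is therefore $r_n$.

**Example 3.3 (Bounded innovations).** Take $p(y)=z^{-1}\cos^2(\pi y/(2z))$ on $[-z,z]$, with $z$ chosen to give unit variance. This density meets all requirements of Proposition 2.6.

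**Example 3.4 (Stochastic volatility).** Assume (ES) with Gaussian $Z_i$ and $c_k=k^{-(\alpha+1)/2}$. The weights are convex and decrease to zero, so $\mathrm{Re}\sum_{k\ge0}c_{k+1}e^{\mathrm ik\omega}\ge c_1/2$. By Propositions 2.2 and 2.5, the minimax rate is $r_n^*$ for every $\alpha\in(0,1)$.

## 4 Proofs

Generic constants $C,c>0$ do not depend on $n,i,x$ or $m$. We write $\mathcal L$ for a law or its density, and $d_H^2(P,Q)=\int(\sqrt P-\sqrt Q)^2$.

By (Z) and the Cauchy–Schwarz inequality, $(1+z^2)p(z)$ has an integrable derivative and $p$ is Hölder continuous of order $1/2$. In particular,
$$\frac1{|r|}\,p\Big(\frac yr\Big)\le\frac{C|r|}{r^2+y^2}\le\frac C{\max(|r|,|y|)}.\tag{1}$$
Differentiating the root density in location and scale gives
$$d_H^2(\mathcal L(\mu+rZ),\mathcal L(r'Z))\le C\{\mu^2+(r-r')^2\}/r^2.\tag{2}$$

Under (EL), $\{R_i=0\}\subset\{R_{i-1}=0\}$ a.s. By stationarity all these events coincide a.s. On their intersection all errors vanish and $R_i=a$, a contradiction. Hence $R_i\ne0$ a.s. For any $\mathcal H_{i-2}$-measurable $U$, (1) now yields
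$$\mathrm P(|U+c_1\varepsilon_{i-1}|\le t\,|\,\mathcal H_{i-2})\le Ct/|U|.\tag{3}$$

Let $\mathcal X_i$ be the filtration of $(X_i)$ under (P1) and of $(\zeta_i)$ under (P2). Put $\nu_i=0$ under (P1) and $\nu_i=\mathrm E[X_i|\mathcal X_{i-1}]$ under (P2). The conditional density of $X_i$ given $\mathcal X_{i-1}$ is bounded. If $|\nu_i|\le A$, it is at least $c(A)>0$ on $[0,1]$. If $|\nu_i|>A$, it is at most $C/A$ there.

There is also an integer $d$ such that
$$\mathrm E\Big(\sum_kb_ku(X_k)\Big)^2\le C\,\mathrm Eu^2(X_1)\sum_kb_k^2\tag{4}$$
whenever $u$ is orthogonal in $L^2(f)$ to the polynomials of degree at most $d$. Under (P1) take $d=0$. Under (P2) take $(d+1)\alpha_X>1$. The Hermite expansion then bounds the correlations of $u(X_i)$ by a fixed summable sequence.

Suppose that $T$ counts the occurrences of adapted events and that $\Pi$ is the sum of their conditional probabilities. The supermartingales $\exp\{\lambda T-(e^\lambda-1)\Pi\}$ give
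$$\mathrm P(T\le q,\ \Pi\ge t)\le e^{q-t/2},\qquad \mathrm P(T\ge q,\ \Pi\le t)\le(et/q)^q.\tag{5}$$
Finally, $\mathcal H_i^X$ denotes $\mathcal H_i$ enlarged by the whole predictor process.

**Lemma 4.1.** *Assume (ES), or (EL) and (V). Let $\varphi_i(\cdot\,;\varrho)$ be the density of $\mathrm P(R_i\in\cdot\,,\ |\varepsilon_{i-1}|\ge\varrho\,|\,\mathcal H_{i-2})$.*

*(a) $\varphi_i(r;\varrho)\le C/\varrho$ for all $r$ and all $\varrho\le1$.*

*(b) There are $\kappa>0$ and events $G_i\in\mathcal H_{i-2}$ on which $\varphi_i(r;\kappa)\ge\kappa$ for $|r|\le\kappa$.*

*(c) Let $F_i$ be the shifts of an event of positive probability concerning the predictors. With probability tending to one, $G_i\cap F_i$ occurs for at least $cn$ indices in $(n/2+2,n]$.*

*All this is uniform over the compact sets of Proposition 2.2.*

*Proof.* Under (ES), conditionally on $\mathcal H_{i-2}$, $R_i$ is $N(U_i,c_1^2)$ and independent of $\varepsilon_{i-1}$. Take $G_i=\{|U_i-a|\le1,\ |R_{i-1}-a|\le a/2\}$ and use the ergodic theorem.

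Under (EL), (a) follows from (1). The set $O=\{(u,w):uw\ne0,\ p(-u/w)>0\}$ is open. By (V) there is a Lipschitz function $\chi\ge0$ with compact support in $O$ such that $\mathrm E\chi(U_0,c_1R_{-1})>0$. Let $G_i=\{\chi(U_i,c_1R_{i-1})>0\}$. Then (b) follows from the continuity of $p$ and from $|\varepsilon_{i-1}|\ge|U_i|-|R_i|$. Part (c) follows from the $L^1$ ergodic theorem for $\chi(U_i,c_1R_{i-1})1_{F_i}$.

For two coefficient sequences driven by the same innovations,
$$\|R_0-R_0'\|_2\le\|\mathbf c\|_2\|R_0-R_0'\|_2+\|\mathbf c-\mathbf c'\|_2\|R_0'\|_2.$$
So $(U_0,c_1R_{-1})$ is $L^2$-continuous in $\mathbf c$. On a compact set, a finite sum of functions $\chi$ therefore serves for all $\mathbf c$. The ergodic averages are $L^1$-equicontinuous in $\mathbf c$, so they converge uniformly. ∎

### 4.1 Proof of Proposition 2.1

*Step 1: one candidate predicts the volatility.* On a unit interval, the $\epsilon$-entropy of $\Sigma$ in the supremum norm is at most $C\epsilon^{-1/s}$ [12]. Hence
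$$\log|\mathcal G|\le C\delta^{-1/s}\sum_{k\in\mathbb Z}(1+|k|)^{-2}+C\log^2n.$$
A volume bound on each polynomial piece gives $\log|\mathcal B|\le C\sqrt M\log n$. Thus $\log|\Theta|\le CM$.

Choose $g_0$ within $\delta$ of $m$ in the weighted norm, so that $\|m-g_0\|_{L^2(f)}\le C\delta$. Project $m-g_0$ onto the polynomials of degree at most $d$, and round the coefficients to obtain $g_1$. Put $g=g_0+g_1$, $u=m-g$ and $\Delta_i=\sum_{k<i}c_ku(X_{i-k})$. Rounding contributes $O(n^{-3/2})$ to $\|\Delta_i\|_2$, so (4) gives
$$\mathrm Eu^2(X_i)+\mathrm E\Delta_i^2\le C\delta^2.\tag{6}$$

Partition $\{1,\ldots,n\}$ into $O(M^{1/3}\log n)$ integer intervals, each contained in an interval $[k,k+kM^{-1/3}]$. By (C) and Newton's formula, on each piece $(c_k)$ is within $CM^{-j_0/3}\le Cn^{-10/3}$ of a polynomial of degree less than $j_0$.

The unobserved past enters $R_i$ through $T_i=a+\sum_{j\ge0}c_{i+j}\varepsilon_{-j}$. Orthogonality gives $\|\nabla^{j_0}T_i\|_2\le Ci^{1/2-j_0}$. The same approximation of $T_i$ therefore has $L^2$ error at most $Cn^{-17/6}$.

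Consequently some $b\in\mathcal B$ satisfies $\max_k|b_k-c_k|\le2n^{-3}$. With probability tending to one, $\max_i|T_i|\le n/2$ and some random $v\in\mathcal B$ satisfies $\max_i|v_i-T_i|\le n^{-2}$. Since $\sum_j|Y_j-g(X_j)|=O_P(n)$, the candidate $\theta^*=(g,b,v)$ satisfies, with probability tending to one,
$$\max_i|\hat R_i(\theta^*)-R_i-\Delta_i|\le\delta.\tag{7}$$

*Step 2: a large fixed $K$ is accepted.* In this step the constants do not depend on $K$. On the event (7),
$$S_i(\theta^*)\le1\{|R_i+\Delta_i|\le2K\delta,\ |\varepsilon_{i-1}|\ge1/(2K)\}+1\{|u(X_{i-1})|>1/(2K)\}.$$
By Lemma 4.1(a) and (6), the right sides have total expectation at most $CK^2M$. Hence $K^{-2}\sum S_i(\theta^*)\le\sqrt KM$ with probability at least $1-C/\sqrt K-o(1)$.

Consider the indices for which $G_i$ occurs, $X_i\in[0,1]$ and
$$|\Delta_i|+|u(X_i)|+|u(X_{i-1})|\le K\delta/2.$$
By Lemma 4.1(c) and (6), there are at least $cn$ of them with probability at least $1-C/K^2-o(1)$. For such an index, the event
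$$\{|R_i|\le K\delta/4,\ |\varepsilon_{i-1}|\ge\kappa,\ |Z_i|\le2\}$$
has probability at least $cK\delta$ given $\mathcal H^X_{i-2}$. Together with (7) it implies $H_i(\theta^*)=1$, for large $K$ and then large $n$. Applying (5) separately to even and odd indices gives $\sum H_i(\theta^*)\ge cKM$, outside a further event of probability $o(1)$.

Since $\bar w_i/\bar w_{i-1}=1+\bar H_i-K^{-2}\bar S_i$ and $\bar w_1=2$,
$$\sum_{i\le n_K}(\bar H_i-K^{-2}\bar S_i)\ge\log(\bar w_{n_K}/2).$$
If $\sum\bar S_i$ reaches $2K^2M$, then $\bar w_{n_K}\ge1$ shows that $K$ is accepted. Otherwise $n_K=n$, and on the events above
$$\sum\bar H_i\ge\log(w_n(\theta^*)/2)\ge(cK-2\sqrt K-C)M.$$
Thus every large $K$ is accepted with probability at least $1-C/\sqrt K-o(1)$.

*Step 3: acceptance forces small volatilities.* Fix $K\ge2$. Let $\mathcal F_i$ be generated by $\mathcal X_i$, $\mathcal H_i$ and the auxiliary uniform variables up to time $i$. Then $R_i$ and $\bar S_i1\{i\le n_K\}$ are predictable, and $\sum_{i\le n_K}\bar S_i\le3K^2M$.

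Call $i\le n_K$ *quiet* if $|R_i|\le A\delta$ and $|\nu_i|\le A$. For the other indices $i\le n_K$, (1) and the bounds on the design density give $\mathrm E[\bar H_i|\mathcal F_{i-1}]\le CK\bar S_i/A$. Put
$$\Omega=\Big\{\sum_{i\text{ quiet}}\bar S_i\ge M/2\Big\}.$$
Since $\bar H_i\le\bar S_i$, Markov's inequality yields
$$\mathrm P(K\text{ is accepted},\ \Omega^c)\le CK^3/A.\tag{8}$$

*Step 4: the fit.* Constants may now depend on $K$ and $A$. Fix $x$, let $P_x$ be the Taylor polynomial of $m$ at $x$, and let $\hat t$ be the least index of a fit.

Take $L+2A\le t\le M$. A quiet observation with $X_i\in I_t$ and $|Z_i|\le2$ satisfies $|Y_i-P_x(X_i)|\le\delta_t$. The conditional probability that a quiet observation has these two properties and is retained is at least $cth\bar S_i$. By (5),
$$\mathrm P(\hat t>t,\ \Omega)\le Ce^{-ct},\qquad t\le M.\tag{9}$$

Let $D_t$ be the supremum of $|P(x)-m(x)|/\delta_t$ over all $t$-fits, or 0 if there are none. For a fit $P$, write $(P-P_x)/\delta_t$ as a polynomial in $y=(\cdot-x)/(th)$, and round its coefficients to get an integer polynomial $Q$. Every observation counted by the fit satisfies $|\varepsilon_i-\delta_tQ(y_i)|\le C\delta_t$.

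For fixed $Q\ne0$, by (1), this last inequality has probability at most $\min(1,C/|Q(y_i)|)$ given $\mathcal F_{i-1}$ and $X_i$. For $\ell\ge1$, the Remez inequality bounds the measure of $\{|y|\le1:|Q(y)|\le v|Q|\}$ by $Cv^{1/\ell}$. Thus, for every $\ell\ge0$,
$$\int_{-1}^1\min(1,C/|Q(y)|)\,dy\le C|Q|^{-1/(\ell+1)}.$$
The conditional probabilities of retaining such an observation in $I_t$ therefore sum to at most $Ct|Q|^{-1/(\ell+1)}$. By the second part of (5),
$$\mathrm ED_t^4\le C+Ct^{q_0}\sum_{Q\in\mathbb Z^{\ell+1}\setminus\{0\}}|Q|^{4-(\ell+6)}\le Ct^{q_0}.$$
Combining this with (9),
$$\mathrm E[(\hat m_K(x)-m(x))^2;\Omega]\le\sum_t\delta_t^2(\mathrm ED_t^4)^{1/2}\,\mathrm P(\hat t\ge t,\Omega)^{1/2}+Ce^{-cM}\le C(K,A)\delta^2.$$

Integrate over $x$. With Step 2 and (8) we obtain, for every large $K_0$,
$$\limsup_n\sup_m\mathrm P(\mathrm{ISE}>B\delta^2)\le\frac C{\sqrt{K_0}}+\sum_{K\le K_0}\Big(\frac{CK^3}A+\frac{C(K,A)}B\Big).$$
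Let $B$, then $A$, then $K_0$ tend to infinity. ∎

### 4.2 Proof of Proposition 2.2

Take $\varrho\le\kappa/2$ and a large fixed $A$. Call $i\in(n/2+2,n]$ *good* if $G_i$ occurs, $X_{i-1}\in[0,1]$ and $|\nu_i|\le A$. Let $\Omega$ be the event that there are at least $cn$ good indices and $\sup_{[0,1]}|\bar m-m|\le\varrho/2$. By Lemma 4.1 and the orthogonality of the errors, $\mathrm P(\Omega)\to1$ uniformly. On $\Omega$,
$$1\{X_{i-1}\in[0,1],\ |\varepsilon_{i-1}|\ge\kappa\}\le S_i\le1\{|\varepsilon_{i-1}|\ge\varrho/2\}.$$

Fix $x$. Choose $\ell+1$ subintervals of $I$ whose lengths and gaps equal $h/(2\ell+1)$. By (5), except on a part of $\Omega$ of probability at most $Ce^{-cnh}$, the interval $I$ contains at most $Cnh$ predictors and each subinterval contains at least $cnh$ predictors with good indices. We work on the remaining event.

Put $u_i(Q)=\delta Q((X_i-x)/h)-m(X_i)$. Rounding the Taylor polynomial gives an admissible $Q_0$ with $|u_i(Q_0)|\le C_0\delta$ for $X_i\in I$. Let $2^k\le|Q-Q_0|<2^{k+1}$, where $k$ exceeds a large constant. Necessarily $2^k\delta\le C$. By Lagrange interpolation, $|u_i(Q)|\ge c2^k\delta$ throughout one of the subintervals.

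Let $\pi(u,r)=\mathrm P(|rZ-u|\le\delta)$. Symmetry and unimodality give $\pi(u,r)\le\pi(0,r)$. Moreover,
$$\int_{\mathbb R}\{\pi(0,r)-\pi(u,r)\}\,dr\le C\delta\qquad\text{if }|u|\le C_0\delta,$$
$$\int_{-\kappa}^{\kappa}\{\pi(0,r)-\pi(u,r)\}\,dr\ge(ck-C)\delta\qquad\text{if }|u|\ge c2^k\delta.$$
In the first integral, Hölder continuity of $p$ bounds the integrand by $C\min\{1,(\delta/|r|)^{3/2}\}$. For the second, integrate $\pi(0,r)\ge c\delta/|r|$ and $\pi(u,r)\le C\delta/|u|$ over $\delta\le|r|\le\min(|u|,\kappa)$.

Condition the $i$th summand of $\mathcal N(Q_0)-\mathcal N(Q)$ on $\mathcal H^X_{i-2}$. By these two bounds and Lemma 4.1, the conditional means sum to at least $cknh\delta=ck\log n$. Since $\pi(0,r)\le\min(1,C\delta/|r|)$, the conditional second moments sum to at most $Cnh\delta\log n=C\log^2n$.

Freedman's inequality [7] states that a martingale with increments bounded by 2 exceeds $t$, while having conditional variance at most $v$, with probability at most $\exp\{-t^2/(2v+4t)\}$. Apply it to even and to odd indices. As $k\le C\log n$, the probability that our event occurs and $\mathcal N(Q)\ge\mathcal N(Q_0)$ is at most $2e^{-ck^2}$. Therefore
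$$\mathrm E[(\tilde m(x)-m(x))^2;\Omega]\le C\delta^2\Big(1+\sum_k2^{k(\ell+3)}e^{-ck^2}\Big)+Ce^{-cnh}\le C\delta^2.$$
Integration over $x$ completes the proof. ∎

### 4.3 Proof of Propositions 2.4 and 2.5

For $0<u\le1/6$ and densities $P$ and $Q>0$, let
$$J_u(P,Q)=\int P^{1+u}Q^{-u}-1=\int Q\,F(P/Q),\qquad F(x)=x^{1+u}-1-(1+u)(x-1).$$
Write $J=J_{1/6}$. The divergence $J_u$ is jointly convex, and with absolute constants
$$0\le F(x)\le C(\sqrt x-1)^2\max(1,x)^u\le C(x-1)^2.\tag{10}$$

Suppose that $\mathbb P$ and $\mathbb Q$ give the same law to some side variables and then generate $Y_1,\ldots,Y_n$ with conditional densities $P_i$ and $Q_i$. The product $\prod_i(P_i/Q_i)(Y_i)^{1+u}e^{-J_u(P_i,Q_i)}$ has $\mathbb Q$-mean at most one. By Hölder's inequality, for every event $E$,
$$\mathbb P\Big(E,\ \sum_iJ_u(P_i,Q_i)\le t\Big)^{1+u}\le e^t\,\mathbb Q(E)^u.\tag{11}$$

All our lower bounds use the same prior for $m$. Given an integer $M$, put $\delta=\kappa_0M^{-s}$ with $\kappa_0$ small. Generic constants will not depend on $\kappa_0$. Fix a $(d+2)$-dimensional space of smooth functions supported in $(0,1)$, and rescale it to $((j-1)/M,j/M)$. In the rescaled space choose $\psi_j$ with $\|\psi_j\|_\infty=1$, orthogonal in $L^2(f)$ to the polynomials of degree at most $d$.

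With independent random signs $\theta_j$, let $m=\delta\sum_{j\le M}\theta_j\psi_j$. Equivalence of norms shows that $m\in\Sigma$ and $\int\psi_j^2\ge c/M$. Put
$$\mu_i=m(X_i),\qquad\Delta_i=\sum_{k<i}c_k\mu_{i-k}.$$
Then $|\mu_i|\le\delta$, and $\mathrm E\Delta_i^2\le C\delta^2$ by (4).

Take any estimator and let $E=\{\mathrm{ISE}\le\kappa_1\delta^2\}$. For a small fixed $\kappa_1$, on $E$ the signs of $\int\hat m\psi_j$ recover at least $3M/4$ of the $\theta_j$. Suppose that the $Q_i$ do not involve $\theta$. Then Hoeffding's inequality gives $\mathbb Q(E)\le e^{-M/8}$, and (11) gives
$$\mathbb P\Big(E,\ \sum_iJ(P_i,Q_i)\le M/100\Big)\le e^{-M/120}.\tag{12}$$
So $M^{-2s}$ is a lower rate as soon as $\mathrm E\sum_iJ(P_i,Q_i)\le C\kappa_0M$.

The next two lemmas supply reference densities for a predictable and for a latent volatility. Let $\mathsf C_\sigma$ be the Cauchy density with scale $\sigma$. Define $Q_0=\mathsf C_\delta$ and, for $x\ne0$,
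$$Q_x=(1-w)\mathcal L(xZ)+w\,\mathsf C_\sigma,\qquad\sigma=|x|+\delta,\quad w=\frac{\delta^2}{2\sigma^2}.$$

**Lemma 4.2.** *Let $|\mu|\le\delta$, $D=\delta+|\Delta|$ and $\Psi(x)=\min(|x|^{-1/6},|x|^{-3/2})$. For $r\neq0$,*
$$J(\mathcal L(\mu+rZ),Q_{r+\Delta})\le C(D/\delta)^{1/2}\,\Psi(r/D).$$

*Proof.* By (1), the density ratio is at most $Cw^{-1}(\sigma/|r|+|r|/\sigma)$. If $|r|\ge4D$, this is at most $Cr^2/\delta^2$. In this case (2) gives $d_H^2\le CD^2/r^2$, and we apply (10). If $|r|<4D$, the ratio is at most $C(D/\delta)^3D/|r|$, and $J$ is bounded by the sixth root of this quantity. ∎

Since $\Psi$ is integrable and decreases in $|x|$, any measure $\nu$ satisfies
$$\int\Psi(r/D)\,\nu(dr)\le CD\sup_{t>0}\frac{\nu([-t,t])}t.\tag{13}$$

*Proof of Proposition 2.4.* Take $M=\lceil n^{1/(s+1)}\rceil$. The side variables are $\theta$, the predictors and $(\varepsilon_j)_{j\le0}$. Then $P_i=\mathcal L(\mu_i+R_iZ)$. The quantity
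$$R_i+\Delta_i=a+\sum_{k<i}c_kY_{i-k}+\sum_{k\ge i}c_k\varepsilon_{i-k}$$
can be computed without $\theta$, so we use $Q_{R_i+\Delta_i}$ as the $i$th reference density. The variables $R_i$ and $\Delta_i$ are independent. Lemma 4.2, (13) and (S) bound the expected sum of the divergences by $Cn\delta\le C\kappa_0M$. ∎

**Lemma 4.3.** *Let $p(0)>0$, let $W$ be $N(0,1)$ and independent of $Z$, and let $\lambda/\delta$ be large. There are positive densities $Q_x^\lambda$, $x\in\mathbb R$, with the following property. Suppose that $V$ is independent of $(\mu,\Delta)$, that $|\mu|\le\delta$ and $\mathrm E\Delta^2\le C\delta^2$, and that $\mathrm P(|V|\le t)\le Ct$ for $t\ge\lambda$. Then*
$$\mathrm E\,J\big(\mathcal L(\mu+(V+\lambda W)Z\,|\,V,\mu),\ Q^\lambda_{V+\Delta}\big)\le\frac{C\delta}{\log(\lambda/\delta)}.$$

*Proof. A uniform volatility.* Let $\Upsilon$ be uniform on $[-1,1]$. The density of $\Upsilon Z$ is
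$$g(y)=\int_{|v|\ge|y|}\frac{p(v)}{2|v|}\,dv.$$
It is even, $|g'(y)|\le C/|y|$, and $g(y)\ge c\log(1/|y|)$ for $|y|\le y_0$, with some $y_0<1/2$. Convexity and scale invariance give $\int y^2g'^2/g\le\int y^2p'^2/p<\infty$.

Put $Q_*=(1-\delta^2)g+\delta^2\mathsf C_1$, $P_*=\mathcal L(\mu+(\Upsilon-\Delta)Z)$ and $D=\delta+|\Delta|$. We claim that, for small $\delta$ and fixed $\mu,\Delta$,
$$J(P_*,Q_*)\le\frac{C\delta}{\log(1/\delta)}+\frac{C\delta^{-1/3}D^2}{1+D}.\tag{14}$$
If $|\Delta|>1/2$, this follows from convexity and the bound $\mathcal L(\mu+rZ)/Q_*\le C\delta^{-2}(|r|+1/|r|)$.

Let $|\Delta|\le1/2$. Then $|P_*(y)-g(y-\mu)|\le C|\Delta|$ and $|g(y-\mu)-g(y)|\le C\big|\log|1-\mu/y|\big|$. By the last bound in (10), the region $|y|\le y_0$ contributes at most
$$CD^2+C\int_{|y|\le y_0}\frac{\log^2|1-\mu/y|}{\log(1/|y|)}\,dy\le CD^2+\frac{C\delta}{\log(1/\delta)}.$$
Here we split the integral at $|y|=\sqrt\delta$ and used $\int_{\mathbb R}\log^2|1-\mu/y|\,dy=C|\mu|$.

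On $|y|>y_0$, (1) gives $P_*/Q_*\le C\delta^{-2}$. The Hellinger integral over this region is at most $CD^2$, by three comparisons.

- Replacing $Q_*$ by $g$ costs $C\delta^2$.
- Shifting $g$ by $\mu$ costs $C\mu^2\int y^2g'^2/g$.
- Replacing $\Upsilon$ by $\Upsilon-\Delta$ costs $C\Delta^2$. This follows from (2), since $\Upsilon-\Delta$ is a mixture of $(1-\Delta)|\Upsilon|$ and $-(1+\Delta)|\Upsilon|$ with weights $(1\mp\Delta)/2$.

Now (10) proves (14).

*A Gaussian volatility.* Put $\rho=\sqrt{\delta\lambda}$. Construct $Q_*$ with $\delta/\rho$ in place of $\delta$, and dilate it by $\rho$. Let $k$ be the $N(x,\lambda^2)$ density, $\omega=\min_{[-\rho,\rho]}k$ and $k_0=k-\omega1_{[-\rho,\rho]}$. Define
$$Q_x^\lambda=2\rho\omega\,Q_*+\int k_0(y)\,Q_y\,dy.$$
For $x=V+\Delta$, the other law in the lemma is $\int k(y)\,\mathcal L(\mu+(y-\Delta)Z)\,dy$. We split it in the same way and use joint convexity. Fix $(\mu,\Delta)$ and average first over $V$.

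On $[-\lambda,\lambda]$, the $N(V,\lambda^2)$ density is at most $C\lambda^{-1}(1+|V|/\lambda)^{-2}$, and its derivative is at most $\lambda^{-1}$ times this bound. Also $\mathrm E(1+|V|/\lambda)^{-2}\le C\lambda$. Together with the assumption on $V$, this gives
$$\mathrm P(|V+\lambda W|\le t)\le Ct\quad(t>0),\qquad \mathrm Ek_0(r+\Delta)\le C\rho/\lambda\quad(|r|,|\Delta|\le\rho/2).$$

The uniform part has mean weight at most $C(\rho+D)$. By (14) it contributes at most
$$\frac{C(1+D/\rho)\,\delta}{\log(\rho/\delta)}+C\frac{D^2}\delta\Big(\frac\delta\rho\Big)^{2/3}.$$
By Lemma 4.2, the other part contributes at most
$$C\Big(\frac D\delta\Big)^{1/2}D\,\Big\{\frac\rho\lambda+\Big(\frac D\rho\Big)^{1/2}\Big\}\le C\frac{D^2}\delta\Big(\frac\delta\lambda\Big)^{1/4}.$$
For $|\Delta|>\rho/2$ this is immediate from (13). Otherwise use (13) on $|r|\le\rho/2$ and the bound $\Psi(x)\le|x|^{-3/2}$ on the complement. Since $\mathrm ED^2\le C\delta^2$, the lemma follows. ∎

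*Proof of Proposition 2.5.* The spectral assumption allows us to write $R_i=V_i+\lambda W_i$ in law. Here $\lambda>0$ is fixed, $(V_i)$ is stationary Gaussian with positive variance, and $(W_i)$ is independent standard Gaussian white noise. Take $\theta$, the predictors and $(V_i)$ as side variables, and let $M=\lceil(n/\log n)^{1/(s+1)}\rceil$. With reference densities $Q^\lambda_{V_i}$, Lemma 4.3 with $\Delta=0$ bounds the expected sum of the divergences by $Cn\delta/\log n\le C\kappa_0M$. ∎

### 4.4 Proof of Proposition 2.6

Put $\gamma=3/(4z)$, $\mathbf c^\infty=(\gamma,0,0,\ldots)$ and $b_k=(k+N)^{-\beta}$. Since $z>1$ and $\mathbf c^0\to\mathbf c^\infty$ in $\ell^2$, (EL) holds for large $N$. All processes below are driven by the same $(Z_i)$, and the superscript 0 refers to $\mathbf c^0$.

**Lemma 4.4.** *Fix $q\ge4$.*

*(a) For $\mathbf c,\mathbf c'$ in a neighbourhood of $\mathbf c^\infty$, $\|\varepsilon_0\|_q\le C$ and $\|\varepsilon_0-\varepsilon_0'\|_q\le C\|\mathbf c-\mathbf c'\|_2$.*

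*(b) For large $N$, $\big\|k^{-1}\sum_{i=1}^k(\varepsilon_i^0)^2-\mathrm E(\varepsilon_0^0)^2\big\|_2\le Ck^{-\alpha/8}$.*

*(c) For large $N$, $\mathrm P(U_0^0\le t)\le Ct^q$ for all $t>0$.*

*Proof.* (a) Burkholder's inequality gives $\|\sum x_ke_k\|_q\le C_q\|x\|_2\sup_k\|e_k\|_q$ for martingale differences $e_k$. Consider the map
$$(e_i)\mapsto\Big(Z_i\big(a+\textstyle\sum_kc_ke_{i-k}\big)\Big)$$
on stationary martingale differences in $L^q$. Its Lipschitz constant is at most $3/4+zC_q\|\mathbf c-\mathbf c^\infty\|_2$, which is at most $7/8$ near $\mathbf c^\infty$. Its fixed point is $(\varepsilon_i)$, and both bounds follow.

(b) Truncate $\mathbf c^0$ at lag $l$ and iterate the map $l$ times from zero. The result is $l^2$-dependent and lies within $Cl^{-\alpha/2}$ of $\varepsilon^0$ in $L^4$. The norm in (b) is thus at most $C(l^{-\alpha/2}+lk^{-1/2})$. Take $l=\lceil k^{1/4}\rceil$.

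(c) We omit the superscript and use Kaluza's argument for log-convex sequences [11]. Let $\omega_k=b_k/b_0$, and define $\pi_j$ by $\omega_k=\sum_{j=1}^k\pi_j\omega_{k-j}$ for $k\ge1$. Then
$$\omega_k\pi_{k+1}=\sum_{j=1}^k\pi_j(\omega_{k+1}\omega_{k-j}-\omega_k\omega_{k+1-j}).$$
The brackets are nonnegative by log-convexity, so all $\pi_j\ge0$. The term $j=1$ gives $\pi_{k+1}\ge\pi_1\beta\omega_k(k+N)^{-2}$, whence $\pi_k\ge ck^{-3}$. Since $\omega$ decreases, $\sum\pi_j\le1$.

Put $B_i=a+\sum_{k\ge1}b_k\varepsilon_{i-k}$, so that $R_i=B_i+\gamma\varepsilon_{i-1}$. First start the recursion at a finite time, with all earlier errors equal to zero. By the definition of $\pi$,
$$B_i=a\Big(1-\sum_j\pi_j\Big)+\sum_j\pi_j(B_{i-j}+b_0\varepsilon_{i-j}).$$
As $N\to\infty$, $b_0\to0$ and $\pi_1\to1$. Hence, for large $N$, if $|\varepsilon_j|\le7zB_j$ for all $j<i$, then
$$B_i\ge(1-7zb_0)\sum_j\pi_jB_{i-j}\ge\tfrac78B_{i-1},\qquad|\varepsilon_i|\le z(B_i+8\gamma zB_i)=7zB_i.$$
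By induction these inequalities hold at all times. They pass to the stationary solution, which is the $L^2$ limit as the starting time recedes. In particular, $U_0=B_0-b_1\varepsilon_{-1}\ge B_{-1}/2$ and
$$B_0\ge cl^{-2}\bar B_l,\qquad\text{where }\bar B_l=l^{-1}\sum_{j=1}^lB_{-j}.$$

The coefficient of $\varepsilon_{-k}$ in $\bar B_l-a$ is $O(\max(k,l)^{-\beta})$. Part (a) with exponent $q'=4q/\alpha$ and Burkholder's inequality give $\|\bar B_l-a\|_{q'}\le Cl^{-\alpha/2}$. Therefore $\mathrm P(B_0<cal^{-2}/2)\le Cl^{-2q}$ for all $l$, which proves (c). ∎

*Proof of (i).* Condition (C) is clear. Condition (S) follows from Lemma 4.4(c) and (3).

As $N\to\infty$, $(U_0^0,c_1^0R_{-1}^0)$ converges in law to $(a,\gamma R)$, where $R=a\sum_{k\ge0}\gamma^kZ_1\cdots Z_k$. The support of $R$ contains $4a$, and $p(-a/(\gamma R))>0$ when $R>3a$. So the limit gives positive mass to the open set $O$ from the proof of Lemma 4.1, and (V) holds for large $N$. Propositions 2.1 and 2.4 finish the proof. ∎

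*Proof of (ii).* The set $\mathcal C_\tau$ is compact in $\ell^2$. For small $\tau$ its members satisfy (EL) and (V), since both conditions are open. Proposition 2.2 gives the upper bound.

For the lower bound use Lemma 4.4 with $q=\lceil10/\alpha\rceil$, and use the prior of Section 4.3 with $M=\lceil(n/\log n)^{1/(s+1)}\rceil$. Put $\kappa_2=\frac14\min(\tau,\alpha/4)$, and take $\tau$ so small that
$$\frac s{s+1}-\kappa_2>(1+\tau)\Big(\frac\alpha2+\tau\Big).\tag{15}$$

*Step 1: a prior for the coefficients.* Let $n'=\lceil n^{1+\tau}\rceil$ and $\lambda=\delta n^{\kappa_2}$. Define $\sigma$ by $\sigma^2n'\,\mathrm E(\varepsilon_0^0)^2=\lambda^2$. With independent standard normal $\xi_k$, put
$$c_k=c_k^0+\sigma\xi_k\,1\{n'<k\le2n'\}.$$
By (15), the event $\Xi=\{\mathbf c\in\mathcal C_\tau,\ |\xi|^2\le2n'\}$ has probability tending to one. Outside $\Xi$, reset $\mathbf c=\mathbf c^0$. Then always $\|\mathbf c-\mathbf c^0\|_2\le C\lambda$. Given $\xi$, the errors form the stationary LARCH process with coefficients $\mathbf c$. Call the joint law $\mathbb P$.

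*Step 2: the perturbation is nearly white noise.* Write the $n\times n'$ matrix $(\sigma\varepsilon^0_{i-k})$, with $1\le i\le n$ and $n'<k\le2n'$, in polar form $\Gamma^{1/2}\mathsf O$, where $\mathsf O\mathsf O^\top=I_n$. This matrix is $\mathcal H_0$-measurable. Hence $W=\mathsf O\xi$ is a standard normal vector independent of $\mathcal H_0$. Define $V_i$ and $e_i$ by
$$V_i=a+\sum_{k<i}c_k^0\varepsilon_{i-k}+\sum_{k\ge i}c_k^0\varepsilon^0_{i-k},\qquad R_i=V_i+\lambda W_i+e_i.$$
The variable $e_i$ is determined by $\xi$ and $\mathcal H_0$. On $\Xi$,
$$e_i=\sum_{k\ge i}c_k(\varepsilon_{i-k}-\varepsilon_{i-k}^0)+\big((\Gamma^{1/2}-\lambda I_n)W\big)_i.$$

By Lemma 4.4(a), the first term has second moment at most $C\lambda^2i^{-\alpha}$. The off-diagonal entries of $\Gamma$ are sums of martingale differences, and the diagonal entries are controlled by Lemma 4.4(b). In the Frobenius norm, therefore,
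$$\mathrm E\|\Gamma^{1/2}-\lambda I_n\|^2\le\lambda^{-2}\,\mathrm E\|\Gamma-\lambda^2I_n\|^2\le C\lambda^2\big(n^2/n'+n^{1-\alpha/4}\big).$$
Consequently
$$\frac1n\sum_i\mathrm E[e_i^2;\Xi]\le C\delta^2n^{-2\kappa_2}.\tag{16}$$

For $i\ge2$, both $U_i$ and $U_i'=V_i-c_1\varepsilon_{i-1}$ are determined by $\xi$ and $\mathcal H_{i-2}$. Both lie within $C\lambda$ of $U_i^0$ in $L^q$. Split according to whether $U_i^0\le\sqrt\lambda$. Since $\lambda\le n^{-\alpha/2}$ for large $n$, Lemma 4.4(c) gives
$$\mathbb P\big(\min(U_i,U_i')<U_i^0/2\big)\le C\lambda^{q/2}\le Cn^{-2}.\tag{17}$$
By (3) it follows that
$$\mathbb P(|R_i|\le t)+\mathbb P(|V_i|\le t)\le Ct+Cn^{-2}.\tag{18}$$
This holds for $i=1$ too, by stationarity and because $V_1=R_1^0$.

*Step 3: an auxiliary model with latent volatility.* Take $\theta$, the predictors, $(Z_j)_{j\le0}$ and $\xi$ as side variables. Under $\mathbb P$, $Y_i$ has conditional density $P_i=\mathcal L(\mu_i+R_iZ)$. Define $\mathbb P'$ through the conditional densities
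$$P_i'=(1-n^{-1})\,\mathcal L(\mu_i+(V_i+\lambda W_i)Z)+n^{-1}\mathsf C_1,$$
where $V_i$ is computed from $\varepsilon_j=Y_j-\mu_j$, $1\le j<i$.

Under $\mathbb P'$ the data depend on $\xi$ only through $W$, and $W_i$ is used only at step $i$. If $\xi$ is dropped from the side variables, the conditional density of $Y_i$ is therefore $P_i'$ averaged over a standard normal $W_i$. Compare it with
$$(1-n^{-1})\,Q^\lambda_{V_i+\Delta_i}+n^{-1}\mathsf C_1,$$
which does not involve $\theta$. By convexity, the divergence is at most the divergence $J_i$ of Lemma 4.3, evaluated at $(V_i,\mu_i,\Delta_i)$. So (12) gives
$$\mathbb P'(E')\le e^{-M/120},\qquad E'=E\cap\Big\{\sum_iJ_i\le M/100\Big\}.$$

Under the true law $\mathbb P$, $V_i$ is independent of $(\mu_i,\Delta_i)$. By (18), Lemma 4.3 applies, with $\log(\lambda/\delta)=\kappa_2\log n$. Hence
$$\mathbb P\Big(\sum_iJ_i>M/100\Big)\le C\kappa_0.\tag{19}$$

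*Step 4: return to the true law.* Let $u=1/\log n$. By (18) and Chebyshev's inequality, with probability tending to one $n^{-2}\le|R_i|\le n$ for all $i$. On this event $P_i/P_i'\le Cn^3$. Thus (2) and (10) give
$$J_u(P_i,P_i')\le C\min(1,e_i^2/R_i^2)+C/n.$$
For $i\ge2$, (3) yields
$$\mathrm E[\min(1,e_i^2/R_i^2)\,|\,\xi,\mathcal H_{i-2}]\le C\min(1,|e_i|/|U_i|).$$
Now apply (17), the Cauchy–Schwarz inequality, $\mathrm E(U_0^0)^{-2}<\infty$ and (16). We obtain
$$\sum_iJ_u(P_i,P_i')=O_P(1+\delta n^{1-\kappa_2})=o_P(uM).$$

Inequality (11) for $\mathbb P$ and $\mathbb P'$, with $t=uM/240$, shows that $\mathbb P(E')\to0$. With (19), $\limsup_n\mathbb P(E)\le C\kappa_0$, uniformly over estimators. The prior is supported on $\Sigma\times\mathcal C_\tau$ and $\kappa_0$ is arbitrarily small. Hence $r_n^*$ is a lower rate over $\mathcal C_\tau$. ∎
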